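# A dimension-free normal comparison inequality and nonparametric regression for long-memory Hilbertian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Berman's normal comparison inequality from half-lines to arbitrary Borel sets and functions on a Hilbert space, with the optimal constant. The method gives the asymptotic normality of the kernel regression estimator for infinite-dimensional Gaussian covariates whose covariances decay at any polynomial rate. For measurable transforms of Gaussian processes it gives a sharp dependence condition.

## 1. Introduction

Masry (2005) proved the asymptotic normality of kernel regression on a functional covariate under strong mixing; see also Ferraty and Vieu (2006). Douge (2018) replaced mixing by the quasi-association of Bulinski and Suquet (2001). This is a covariance inequality for Lipschitz functions, and Gaussian systems satisfy it (Shashkin, 2002). Further central limit theorems are due to Hong and Linton (2020), Schafgans and Zinde-Walsh (2026) and Roy et al. (2026).

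These results leave out basic infinite-dimensional examples. Let $(X_i)$ be stationary in a separable Hilbert space $\mathcal H$, fix $x\in\mathcal H$, and put $F(u)=P(\|X_1-x\|\le u)$. All the theorems above require short memory, together with
$$
\sup_{i\ne j}P(\|X_i-x\|\le u,\ \|X_j-x\|\le u)=O\big(F(u)^2\big).\tag{1}
$$
Condition (1) fails at $x=0$ for the autoregression $X_i=aX_{i-1}+e_i$, where $0<|a|<1$ and the $e_i$ are independent centered Gaussian elements with a common covariance of infinite rank. Indeed, condition on the first $d$ Karhunen–Loève coordinates of $X_0$ and $X_1$, and apply the Gaussian correlation inequality (Royen, 2014) to the others. As $u\to0$, the lower limit of the joint probability divided by $F(u)^2$ is then at least the density ratio at the origin, $(1-a^2)^{-d/2}$, and $d$ is arbitrary.

The bandwidth $h$ is a second obstacle. To center at a $\beta$-Hölder regression function, Douge (2018) needs $nF(h)h^{2\beta}\to0$ and $nF(h)^{1+2\delta}\to\infty$ for some $\delta>0$. No bandwidth satisfies both for a Gaussian covariate of infinite rank, since then $F(h)=O(h^d)$ for every $d$.

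Other approaches impose other restrictions. Laïb and Louani (2010) treat ergodic data with martingale difference errors and a factorization of conditional small ball probabilities. Benhenni et al. (2008, 2017) study consistency under long memory and models with correlated errors. In finite dimension, long memory can change both the rate and the limit (Csörgő and Mielniczuk, 1999).

We remove condition (1), the short memory assumption and the extra bandwidth condition for Gaussian processes and their measurable transforms. We make no claim about other quasi-associated processes. The main tool is Theorem 2.1. It has the form of Newman's (1980) inequality for associated variables, but it holds for all bounded Borel functions and improves when they are supported on rare events.

For half-lines, such bounds go back to Berman (1964) and, in total variation, to Holst and Janson (1990). For general functions, the inequalities of Klein et al. (1982) and Chen et al. (2015) are multiplicative, with exponents that diverge under long memory. The Hilbertian Breuer–Major theorem of Düker and Zoubouloglou (2024) concerns a fixed function. The closest works are Sly and Heyde (2008), who brought hypercontractivity into the study of rare events of transformed Gaussian sequences, and Bai and Düker (2025). The latter obtain Poisson limits, also for moving windows, for finite-dimensional causal linear processes with coefficients $o(k^{-1/2}/\log k)$. Corollary 2.2 reaches Berman's condition itself, in any dimension and in total variation.

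We now fix the notation. For jointly Gaussian elements $Z,Z'$ of a separable Hilbert space $\mathcal E$, set
$$
\rho(Z,Z')=\sup_{v,w}\mathrm{Corr}(\langle Z,v\rangle,\langle Z',w\rangle),\qquad
\kappa(Z,Z')=\sup_{\|v\|,\|w\|\le1}\mathrm{Cov}(\langle Z,v\rangle,\langle Z',w\rangle).
$$
Correlations with constants are taken to be zero. Let $Z_i=(V_i,U_i)$, $i\in\mathbb Z$, be a stationary Gaussian sequence in $\mathcal E=\mathcal E_1\times\mathcal E_2$. We observe
$$
X_i=\chi(V_i)\in\mathcal H,\qquad Y_i=\psi(Z_i)\in\mathbb R,
$$
where $\chi$ and $\psi$ are Borel maps. Denote
$$
\rho_k=\rho(Z_0,Z_k),\qquad \kappa_k=\kappa(Z_0,Z_k),\qquad c_k(u)=\operatorname{ess\,sup}P(\|X_k-x\|\le u\mid V_0).
$$
With $\Delta_i=K(\|X_i-x\|/h_n)$, the estimator of $r(x)=E(Y_1\mid X_1=x)$ and its standard error are given by
$$
r_n(x)=\frac{\sum_{i=1}^n\Delta_iY_i}{\sum_{i=1}^n\Delta_i},\qquad
s_n^2(x)=\frac{\sum_{i=1}^n\Delta_i^2(Y_i-r_n(x))^2}{(\sum_{i=1}^n\Delta_i)^2},
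$$
where $0/0=0$. Finally, put
$$
\phi_n=F(h_n),\qquad m_{j,n}=E\Delta_1^j/\phi_n,\qquad \tau_n=\phi_n\log(1/\phi_n)\sum_{k=1}^n\rho_k .
$$

## 2. Assumptions and main results

The regression theorems use A1–A3 together with one of A4 and A5.

**Assumptions**

- **A1** (i) $F(0)=0$ and $F(u)>0$ for $u>0$.
  (ii) $h_n\to0$, $n\phi_n\to\infty$ and $n\phi_nh_n^{2\beta}\to0$, with $\beta$ as in A3.
- **A2** $K$ is Borel and $C^{-1}1_{[0,1]}\le K\le C1_{[0,1]}$ for some $C>0$.
- **A3** (i) $|r(y)-r(x)|\le C\|y-x\|^\beta$ near $x$, for some $\beta>0$.
  (ii) $\sigma^2(y)=\mathrm{Var}(Y_1\mid X_1=y)$ is continuous and positive at $x$.
  (iii) $E(|Y_1|^{2+\delta}\mid X_1=y)$ is bounded near $x$, for some $0<\delta\le1$.
- **A4** (i) $X_i=V_i$ has a covariance of infinite rank and is purely nondeterministic. That is, the closed subspaces $\mathcal L_k$ of $L^2$ spanned by $\{\langle X_i-EX_i,v\rangle: i\le k,\ v\in\mathcal H\}$ have intersection $\{0\}$.
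  (ii) $\kappa_k=O(k^{-a})$ for some $a>0$.
  (iii) $\log(1/F(u))=O(u^{-b})$ as $u\to0$, for some $b>0$.
  (iv) $K$ is Lipschitz on $[0,1]$, and $|\psi(z)-\psi(z')|\le C(1+\|z\|+\|z'\|)^q\|z-z'\|$ for some $q\ge0$.
- **A5** (i) $\rho_k\log k\to0$.
  (ii) For each $k\ge1$ with $\rho_k=1$, we have $c_k(u)\to0$ as $u\to0$.
  (iii) $\tau_n\to0$.

A1–A3 are the usual conditions for independent data. Bandwidths satisfying A1 exist whenever $F$ is continuous: solve $nF(h)=h^{-\beta}$. Every causal linear process with independent Gaussian innovations is purely nondeterministic. No relation between $a$, $b$ and $\beta$ is required, and $\kappa_k$ is at most the sum of absolute coordinate covariances used by Douge (2018). A5 requires no regularity of $\chi$ or $\psi$. The case $\rho_1=1$ in A5(ii) arises in prediction, where $U_i=V_{i+1}$, and when a continuous path is cut into consecutive curves.

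A4(iii) holds at almost every $x$ when the covariance eigenvalues satisfy $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$. Indeed, the centered coordinates of almost every $x$ satisfy $x_j^2\le C\lambda_j\log(j+1)$. Choose $d$, polynomial in $1/u$, with $\sum_{j>d}(\lambda_j+x_j^2)\le u^2/4$. Apply Markov's inequality to the coordinates beyond $d$, and require each of the others to lie within $u/\sqrt{2d}$ of $x_j$. This gives $\log(1/F(u))\le Cd\log(d/u)$.

The first theorem needs none of these assumptions, nor stationarity. For a bounded complex random variable $\xi$ and $1<p\le2$, define
$$
D_p(\xi)^2=\inf_{c\in\mathbb C}\big(\|\xi-c\|_p^2-|E\xi-c|^2\big).
$$

**Theorem 2.1.** *Let $Z_1,\dots,Z_n$ be jointly Gaussian elements of $\mathcal E$, and let $\rho_{ij}=\rho(Z_i,Z_j)$.*

*(i) Let $\xi_i$ be a complex Borel function of $Z_i$ with $|\xi_i|\le1$. For any $p_{ij}\in(1,2]$ with $p_{ij}\ge1+\rho_{ij}$,*
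$$
\Big|E\prod_{i=1}^n\xi_i-\prod_{i=1}^nE\xi_i\Big|\le\sum_{i<j}\frac{\rho_{ij}}{p_{ij}-1}\,D_{p_{ij}}(\xi_i)\,D_{p_{ij}}(\xi_j).\tag{2}
$$

*(ii) Let $A_i$ be Borel sets with $P(Z_i\in A_i)=\phi$. Then*
$$
\big|P(Z_i\notin A_i\text{ for all }i\le n)-(1-\phi)^n\big|\le\sum_{i<j}\big(\phi^{2/(1+\rho_{ij})}-\phi^2\big).\tag{3}
$$
*The total variation distance between $(1_{A_i}(Z_i))_{i\le n}$ and $n$ independent Bernoulli$(\phi)$ variables is at most twice the right side of (3).*

The constant $1$ in (2) and (3) is optimal. Take $n=2$ and two equal half-lines. Let the correlation decrease to $0$, and then let $\phi\to0$. Both sides of (3) are then equivalent to $2\rho_{12}\phi^2\log(1/\phi)$.

**Corollary 2.2.** *Let $(Z_i)$ be stationary Gaussian, with $\rho_k<1$ for $k\ge1$ and $\rho_k\log k\to0$. For any Borel sets $A_n$ with $nP(Z_1\in A_n)=O(1)$, the total variation distance between $(1_{A_n}(Z_i))_{i\le n}$ and its independent version tends to zero.*

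For a real Gaussian sequence, $\rho_k\to0$ already implies $\rho_k<1$. So Berman's condition alone makes the maxima of every measurable transform behave as in the independent case.

**Theorem 2.3.** *Under A1–A4, as $n\to\infty$,*
$$
\frac{m_{1,n}\sqrt{n\phi_n}}{\sigma(x)\sqrt{m_{2,n}}}\big(r_n(x)-r(x)\big)\xrightarrow{d}\mathcal N(0,1)
\qquad\text{and}\qquad
\frac{r_n(x)-r(x)}{s_n(x)}\xrightarrow{d}\mathcal N(0,1).\tag{4}
$$

Thus the confidence interval designed for independent data remains valid however small the exponent $a$ is.

**Theorem 2.4.** *The convergences (4) also hold under A1–A3 and A5.*

Condition A5(iii), including its logarithm, cannot be weakened for any law of the covariate.

**Theorem 2.5.** *Fix a law on $\mathcal H$ and a point $x$ satisfying A1(i). Let $(\rho_k)$ be a positive nonincreasing correlation sequence with $\rho_k\log k\to0$ and $\sum_{k\le n}\rho_k=O(n\rho_n)$. There is a model with this law of $X_1$, these coefficients $\rho_k$, $|Y_i|=1$ and $r\equiv0$ which has the following property. For $K=1_{[0,1]}$ and any $h_n\to0$ with $n\phi_n\to\infty$,*
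$$
\sqrt{n\phi_n}\,r_n(x)\xrightarrow{d}\mathcal N(0,1)\quad\text{if and only if}\quad\tau_n\to0 .
$$

**Corollary 2.6.** *Suppose that $F$ is continuous and $\log(1/F(u))\asymp u^{-b}$ as $u\to0$. Under A1–A3 and A5(ii), (4) holds if*
$$
\rho_k=O\big((\log k)^{-1-2\beta/b}\big).
$$
*For every such law of $X_1$, this statement is false with any exponent smaller than $1+2\beta/b$.*

For Brownian curves in $L^2[0,1]$, $x=0$ and a Lipschitz regression function, the threshold is $(\log k)^{-2}$.

## 3. Proofs

We begin with six lemmas. The letters $C$ and $c$ stand for positive constants that may vary from line to line. We often write $h,\phi$ for $h_n,\phi_n$, and we put $L=\log(1/\phi)$.

We use a Brownian interpolation, as in Neveu's (1976) proof of hypercontractivity. After absorbing the means into the functions, we may write $(Z_1,\dots,Z_n)=W_1$. Here $W_t=(W_t^1,\dots,W_t^n)$, $0\le t\le1$, is a Brownian motion in $\mathcal E^n$ with augmented filtration $(\mathcal F_t)$.

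The normalized Karhunen–Loève coordinates of $W^i$ form a family $B^i$ of independent standard Brownian motions. The cross-covariance matrix $R_{ij}$ of $B_1^i$ and $B_1^j$ has norm $\rho_{ij}$ on $\ell^2$. If $\xi$ is a square integrable complex function of $Z_i$, martingale representation gives
$$
M_t:=E(\xi\mid\mathcal F_t)=E\xi+\int_0^tH_s\cdot dB_s^i,
$$
with $H$ adapted to the filtration of $B^i$ alone. For a function $\xi'$ of $Z_j$, define $M'$ and $H'$ in the same way. The bilinear bracket is $d\langle M,M'\rangle_t=H_t\cdot R_{ij}H_t'\,dt$. Set
$$
J(\xi,\xi')=E\int_0^1|H_t\cdot R_{ij}H_t'|\,dt .
$$
This is a seminorm in each argument, it is unchanged by adding constants, and
$$
|E\xi\xi'-E\xi\,E\xi'|\le J(\xi,\xi')\le\|\xi\|_2\|\xi'\|_2.\tag{5}
$$

**Lemma 3.1.** *Let $\xi_i$ be a function of $Z_i$ with values in a compact convex set $S\subset\mathbb C$. Let $\Phi$ be a polynomial on $\mathbb C^n$ that is affine in each variable. Then*
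$$
|E\Phi(\xi_1,\dots,\xi_n)-\Phi(E\xi_1,\dots,E\xi_n)|\le\sum_{i<j}\sup_{S^n}|\partial_i\partial_j\Phi|\;J(\xi_i,\xi_j).
$$

**Proof.** The martingales $M_t^i=E(\xi_i\mid\mathcal F_t)$ stay in $S$. Since $\partial_i^2\Phi=0$, Itô's formula shows that the difference on the left equals
$$
\sum_{i<j}E\int_0^1\partial_i\partial_j\Phi(M_t^1,\dots,M_t^n)\,d\langle M^i,M^j\rangle_t.\qquad\square
$$

The next three lemmas bound $J$ in three different ways.

**Lemma 3.2.** *Let $\xi,\xi'$ be bounded functions of $Z_i,Z_j$. If $1<p\le2$ and $p\ge1+\rho_{ij}$, then*
$$
J(\xi,\xi')\le\frac{\rho_{ij}}{p-1}D_p(\xi)D_p(\xi').
$$

**Proof.** We first show that
$$
(p-1)\int_0^1\|H_t\|_p^2\,dt\le D_p(\xi)^2,\tag{6}
$$
where $\|H_t\|_p^p=E|H_t|^p$. This is a continuous-time form of the convexity inequality of Ball et al. (1994) and Ricard and Xu (2016).

For $\varepsilon>0$, put $N_t=(|M_t|^2+\varepsilon)^{1/2}$ and $\mu(t)=EN_t^p$. On $\mathbb R^2$, the Hessian of $(|z|^2+\varepsilon)^{p/2}$ is at least $p(p-1)(|z|^2+\varepsilon)^{p/2-1}$ times the identity. By Itô's formula, $\mu$ is absolutely continuous and, for almost every $t$,
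$$
\mu'(t)\ge\tfrac12p(p-1)\,E\big(N_t^{p-2}|H_t|^2\big).\tag{7}
$$
Hölder's inequality gives $\|H_t\|_p^2\le E(N_t^{p-2}|H_t|^2)\,\mu(t)^{2/p-1}$. Hence $(\mu^{2/p})'\ge(p-1)\|H_t\|_p^2$. Integrating and letting $\varepsilon\to0$ bounds the left side of (6) by $\|\xi\|_p^2-|E\xi|^2$. Subtracting a constant from $\xi$ does not change $H$, so (6) follows.

We now use Nelson's theorem in the following form (Nelson, 1973; Janson, 1997, Chapter 5). If all correlations between two jointly Gaussian linear spaces are at most $\rho$, then $E|\alpha\alpha'|\le\|\alpha\|_{1+\rho}\|\alpha'\|_{1+\rho}$ for variables $\alpha,\alpha'$ measurable with respect to the two spaces.

The spaces spanned by the paths of $B^i$ and $B^j$ consist of Wiener integrals with deterministic integrands $v,w$. Their covariances satisfy $|\int v_t\cdot R_{ij}w_t\,dt|\le\rho_{ij}\|v\|_{L^2}\|w\|_{L^2}$. So the theorem applies to $|H_t|$ and $|H_t'|$, and
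$$
J(\xi,\xi')\le\rho_{ij}\int_0^1\|H_t\|_p\|H_t'\|_p\,dt .
$$
The Cauchy–Schwarz inequality and (6) finish the proof. $\square$

**Lemma 3.3.** *Write $Z_i=(V_i,U_i)$. Let $A\in\sigma(V_i)$ and $A'\in\sigma(Z_j)$ have probability $\phi$, and suppose that $P(A'\mid V_i)\le\gamma\le1$ almost surely. If $\xi,\xi'$ are functions of $Z_i,Z_j$ with $|\xi|\le1_A$ and $|\xi'|\le1_{A'}$, then*
$$
J(\xi,\xi')\le C\gamma^{1/12}\phi,
$$
*where $C$ is absolute.*

**Proof.** Put $\pi_t=P(A\mid\mathcal F_t)$, $\pi_t'=P(A'\mid\mathcal F_t)$ and $Q=\int_0^1|H_t|^2dt$. Then $|M_t|\le\pi_t$, $|M_t'|\le\pi_t'$ and $EQ\le\phi$. The Burkholder–Davis–Gundy inequality gives $EQ^2\le C\phi$.

Apply (7) to $\xi'$ with $p=3/2$, integrate, and let $\varepsilon\to0$. This yields
$$
E\int_0^1|H_t'|^2|M_t'|^{-1/2}dt\le\tfrac83\phi .
$$
In particular $H'=0$ almost everywhere on $\{M'=0\}$. Two applications of the Cauchy–Schwarz inequality give
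$$
J(\xi,\xi')\le C\phi^{1/2}\Big(E\int_0^1|H_t|^2|M_t'|^{1/2}dt\Big)^{1/2}
\le C\phi^{3/4}\Big(E\int_0^1|H_t|^2\pi_t'\,dt\Big)^{1/4}.\tag{8}
$$
The last expectation equals $E(Q1_{A'})$, because $H$ is adapted.

Let $\eta>0$ and $T=\inf\{t:\pi_t\ge\eta\}\wedge1$. We have $E\int_0^T|H_t|^2dt\le\eta\phi$. This is trivial if $\phi\ge\eta$. Otherwise the left side is at most $E|M_T|^2\le E\pi_T^2\le\eta E\pi_T$.

The process $\pi$ is determined by the $\mathcal E_1$-component of $W^i$, hence by $V_i$ and the bridge $(W_t-tW_1)_t$. The bridge is independent of $(Z_1,\dots,Z_n)$. Therefore, by Doob's inequality,
$$
P\big(A'\cap\{\sup_t\pi_t\ge\eta\}\big)\le\gamma P(\sup_t\pi_t\ge\eta)\le\gamma\phi/\eta .
$$
Since $T=1$ on $\{\sup_t\pi_t<\eta\}$, we obtain
$$
E(Q1_{A'})\le\eta\phi+(EQ^2)^{1/2}(\gamma\phi/\eta)^{1/2}.
$$
For $\eta=\gamma^{1/3}$ this is at most $C\gamma^{1/3}\phi$. Insert this bound in (8). $\square$

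The third bound localizes the quasi-association inequality to a neighborhood of the support.

**Lemma 3.4.** *Let $Z_i,Z_j$ have the same law, and put $\kappa=\kappa(Z_i,Z_j)$. Let $f:\mathcal E\to\mathbb C$ be bounded and Lipschitz, and vanish outside a closed set $A$. For $\Lambda>0$, put $g=\exp(-\Lambda\,\mathrm{dist}(\cdot,A))$. Then*
$$
J(f(Z_i),f(Z_j))\le2\,\mathrm{Lip}(f)^2\,\kappa\,e^{\Lambda^2\kappa}\,\big(Eg(Z_i)\big)^2 .
$$

**Proof.** Replace $Z_i,Z_j$ by their Karhunen–Loève expansions truncated at order $d$. By (5) and dominated convergence, both sides converge as $d\to\infty$, and $\kappa$ remains an upper bound for the cross-covariance. So we may assume that each variable has a density on $\mathbb R^d$.

Almost everywhere, $|\nabla f|\le\sqrt2\,\mathrm{Lip}(f)g$ and $|\nabla g|\le\Lambda g$. By the Clark–Ocone formula, the integrand of $f(Z_i)$ against $dW^i_t$ is $E(\nabla f(Z_i)\mid\mathcal F_t)$, and likewise for $g$. Put $g_t^i=E(g(Z_i)\mid\mathcal F_t)$ and $y(t)=E(g_t^ig_t^j)$. Then
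$$
J(f(Z_i),f(Z_j))\le2\,\mathrm{Lip}(f)^2\kappa\int_0^1y(t)\,dt,
\qquad y(t)\le y(0)+\Lambda^2\kappa\int_0^ty(s)\,ds .
$$
Since $y(0)=(Eg(Z_i))^2$, Gronwall's lemma gives the result. $\square$

From now on, except in the proof of Theorem 2.1, the sequence $(Z_i)$ is stationary. Put
$$
w_k=\min(1,\rho_kL)\,\phi^{-2\rho_k/(1+\rho_k)} .
$$

**Lemma 3.5.** *Let $\phi=\phi_n$ be any positive sequence tending to zero, and let $n$ be large.*

*(i) If $f$ is bounded and $P(f(Z_0)\ne0)\le\phi$, then $J(f(Z_0),f(Z_k))\le e^2\phi\,w_k\,E|f(Z_0)|^2$.*

*(ii) If $\rho_k\log k\to0$, then $\phi\sum_{k\le n,\ \rho_k<1}w_k\le o(1)+C\tau_n$. If also $\liminf n\phi>0$, then $\tau_n=o(n\phi)$.*

**Proof.** (i) Apply Lemma 3.2 with $p=1+\max(\rho_k,1/L)$. Then $\rho_k/(p-1)=\min(1,\rho_kL)$. By Hölder's inequality, $D_p(f(Z_0))^2\le\phi^{2/p-1}E|f(Z_0)|^2$. Finally, $2/p-1\ge1-2\rho_k/(1+\rho_k)-2/L$.

(ii) Since $\rho_k\to0$, the number $\bar\rho=\sup\{\rho_k:\rho_k<1\}$ is less than $1$. Fix $0<\varepsilon<(1-\bar\rho)/(1+\bar\rho)$. The lags $k\le\phi^{-\varepsilon}$ contribute at most $\phi^{(1-\bar\rho)/(1+\bar\rho)-\varepsilon}=o(1)$. For larger lags, $\rho_kL\le\varepsilon^{-1}\rho_k\log k\le C$, so $w_k\le C\rho_kL$. This proves the first claim.

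For the second, $\tau_n/(n\phi)\le Cn^{-1}\log n\sum_{k\le n}\rho_k$. Splitting the sum at $\sqrt n$ shows that this tends to zero. $\square$

We shall consider the functions $f_n$ defined by
$$
f_n(Z_i)=\Delta_i^j\,\theta(Y_i-r(x)),\qquad j\in\{1,2\},\quad\theta:\mathbb R\to\mathbb R\text{ Lipschitz}.\tag{9}
$$
Under A1–A3 they satisfy, for large $n$,
$$
f_n(Z_1)=0\ \text{ when }\ \|X_1-x\|>h,\qquad E|f_n(Z_1)|^{2+\delta}\le C\phi.\tag{10}
$$
By Hölder's inequality, (10) implies $Ef_n(Z_1)^2\le C\phi$.

**Lemma 3.6.** *Under A1–A3, the convergences (4) hold provided that, for every $f_n$ of the form (9) and every real $s$,*
$$
E\exp\Big(\frac{\mathrm is}{\sqrt{n\phi}}\sum_{i=1}^nf_n(Z_i)\Big)-\Big(E\exp\frac{\mathrm isf_n(Z_1)}{\sqrt{n\phi}}\Big)^n\longrightarrow0.\tag{11}
$$

**Proof.** The sequence $v_n=\mathrm{Var}(f_n(Z_1))/\phi$ is bounded. By (10), independent copies of $(f_n(Z_1)-Ef_n(Z_1))/\sqrt{n\phi}$ have Lyapunov sum $O((n\phi)^{-\delta/2})$. So along any subsequence on which $v_n\to v$, (11) gives
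$$
(n\phi)^{-1/2}\sum_{i=1}^n\big(f_n(Z_i)-Ef_n(Z_1)\big)\xrightarrow{d}\mathcal N(0,v).
$$
In particular,
$$
(n\phi)^{-1}\sum_{i=1}^nf_n(Z_i)=\phi^{-1}Ef_n(Z_1)+o_P(1).\tag{12}
$$
Relation (12) extends to $\theta(y)=y^2$, since replacing $y^2$ by $\min(y^2,T)$ changes both sides by at most $CT^{-\delta/2}$ in $L^1$.

Take $j=1$ and $\theta(y)=y$. By A3, $v_n=\sigma^2(x)m_{2,n}+o(1)$ and
$$
\sqrt{n/\phi}\,|Ef_n(Z_1)|\le C\sqrt{n\phi}\,h^\beta\to0.\tag{13}
$$
By (12), $\sum_i\Delta_i=n\phi(m_{1,n}+o_P(1))$. The $m_{j,n}$ are bounded above and away from zero, so the first convergence in (4) follows.

In particular $r_n(x)\to r(x)$ in probability. Expanding the square and applying (12) with $j=2$ and $\theta(y)=1,y,y^2$ gives
$$
\sum_i\Delta_i^2(Y_i-r_n(x))^2=n\phi\big(\sigma^2(x)m_{2,n}+o_P(1)\big).
$$
This proves the second convergence. $\square$

**Proof of Theorem 2.1.** For (2), combine Lemmas 3.1 and 3.2, with $\Phi(y)=\prod_iy_i$ and $S$ the unit disc.

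For (3), take $\xi_i=1-1_{A_i}(Z_i)$ and $p_{ij}=1+\rho_{ij}$, and note that $D_p(\xi_i)^2\le\phi^{2/p}-\phi^2$. Pairs with $\rho_{ij}=0$ contribute nothing.

For the last assertion, let $D\subset\{0,1\}^n$. Let $\Phi(y)$ be the probability that independent Bernoulli$(y_i)$ variables form a vector in $D$. This polynomial is affine in each variable, equals $1_D$ on $\{0,1\}^n$, and satisfies $|\partial_i\partial_j\Phi|\le2$ on $[0,1]^n$. Apply the same two lemmas to $\xi_i=1_{A_i}(Z_i)$. $\square$

**Proof of Corollary 2.2.** Put $\phi=P(Z_1\in A_n)$. Passing to subsequences, we may assume that $n\phi$ converges. If the limit is zero, both vectors vanish with probability tending to one.

Otherwise, the inequality $e^y-1\le\min(1,y)e^y$ for $y\ge0$ gives $\phi^{2/(1+\rho_k)}-\phi^2\le2\phi^2w_k$. By Lemma 3.5(ii), the right side of (3) is at most $2n\phi(o(1)+C\tau_n)$, which tends to zero. $\square$

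**Proof of Theorem 2.3.** We verify (11) in four steps.

*Step 1: a bound at every lag.* This step does not use A4. Let $f_n$ be any functions satisfying (10). Fix $s$ and put
$$
\xi_i=\exp\big(\mathrm isf_n(Z_i)/\sqrt{n\phi}\big)-1,\qquad J_k=J(\xi_0,\xi_k).
$$
Then $E|\xi_i|^2\le C/n$. By Lemma 3.1, the modulus of the difference in (11) is at most
$$
\sum_{k=1}^{n-1}nJ_k.\tag{14}
$$
Split $\xi_i$ according to whether $|f_n(Z_i)|\le T$ or not. The first part is bounded by $|s|T(n\phi)^{-1/2}1_{\{\|X_i-x\|\le h\}}$. The second has squared $L^2$ norm at most $CT^{-\delta}/n$. Lemma 3.3 and (5) give $nJ_k\le C(T^2c_k(h)^{1/12}+T^{-\delta/2})$. With $T=c_k(h)^{-1/48}$, we get
$$
nJ_k\le C\,c_k(h)^{\delta/96}\quad\text{uniformly in }k\ge1.\tag{15}
$$

*Step 2: conditional small balls.* By A4(i) and stationarity, $\mathcal L_0\ne\mathcal L_1$. So for some unit vector $v$, the variable $\langle X_k,v\rangle$ has a positive conditional variance given $(X_i)_{i<k}$, and this variance does not depend on $k$. For $k\ge1$, its conditional variance given $X_0$ is at least as large. Hence
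$$
c_k(h)\le Ch\qquad(k\ge1).\tag{16}
$$
Let $e_1,\dots,e_d$ be orthonormal eigenvectors of the covariance of $X_0$ with positive eigenvalues. The projections of $\langle X_0-EX_0,e_l\rangle$ on $\mathcal L_{-k}$ tend to zero as $k\to\infty$. By stationarity, the conditional covariance of $(\langle X_k,e_l\rangle)_{l\le d}$ given $X_0$ is therefore bounded below by a fixed positive definite matrix for all $k$ beyond some $k(d)$. Thus, for every $d$,
$$
\phi\le c_k(h)\le C_dh^d\qquad(k\ge k(d)).\tag{17}
$$

*Step 3: reduction to Lipschitz functions.* Gaussian measures are log-concave (Borell, 1974), so $\log F$ is concave on $(0,\infty)$. Its slopes on $[h/2,\infty)$ are at most its slope between $h/4$ and $h/2$. By A4(iii), the latter is at most $\Gamma:=Ch^{-b-1}$. Consequently,
$$
F(h+t)\le\phi e^{\Gamma t}\quad(t\ge0),\qquad F(h)-F(h-t)\le\phi\,\Gamma t\quad(0\le t\le h/2).\tag{18}
$$

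Let $f_n$ be as in (9). Put $\varepsilon=h^{2\beta+b+2}$, and let $\Pi$ be the nearest-point projection of $\mathcal E$ onto the centered ball of radius $\log n$. For $z=(v,u)$ define
$$
\tilde f_n(z)=K\Big(\frac{\|v-x\|}h\Big)^j\min\Big\{1,\frac{(h-\|v-x\|)_+}{\varepsilon}\Big\}\,\theta\big(\psi(\Pi z)-r(x)\big).
$$
A1 and A4(iii) give $\log n\le Ch^{-b}$. By A4(iv), $\mathrm{Lip}(\tilde f_n)\le h^{-N}$ for some fixed $N$ and all large $n$.

The function $\tilde f_n$ is bounded by a power of $\log n$, and $|\tilde f_n(z)|\le|f_n(z)|$ for $\|z\|\le\log n$. Also $P(\|Z_1\|>\log n)\le Ce^{-c\log^2n}$. Hence $\tilde f_n$ satisfies (10). Moreover, by (18),
$$
nP\big(\tilde f_n(Z_1)\ne f_n(Z_1)\big)\le n\phi\,\Gamma\varepsilon+Cne^{-c\log^2n}\to0 .
$$
This union bound applies to both terms of (11). It therefore suffices to show that (14) tends to zero for $\tilde f_n$.

*Step 4: summation over the lags.* We may assume $a<1$. Put $\Lambda=2\Gamma$ and $k_n=\lceil\Lambda^{2/a}\rceil$, which is bounded by a power of $1/h$. Choose $d$ with $k_nh^{d\delta/96}\to0$. By (15)–(17),
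$$
\sum_{k\le k_n}nJ_k\le Ck(d)h^{\delta/96}+Ck_nh^{d\delta/96}\to0 .
$$

For $k>k_n$ we have $\Lambda^2\kappa_k\le C$. Apply Lemma 3.4 with $A=\{(v,u):\|v-x\|\le h\}$. By (18),
$$
Eg(Z_0)=\int_0^\infty\Lambda e^{-\Lambda t}F(h+t)\,dt\le2\phi .
$$
The function defining $\xi_i$ has Lipschitz constant at most $|s|h^{-N}(n\phi)^{-1/2}$. Therefore $nJ_k\le Ch^{-2N}\phi k^{-a}$, and
$$
\sum_{k_n<k<n}nJ_k\le Ch^{-2N}(n\phi)\,n^{-a}\le Ch^{-2N-2\beta}\phi^a .
$$
The last inequality uses $1\le n\phi\le h^{-2\beta}$. The bound tends to zero because (17) holds for every $d$. Lemma 3.6 completes the proof. $\square$

**Proof of Theorem 2.4.** Apply Step 1 above directly to the functions (9). Only finitely many $k$ have $\rho_k=1$, and their contribution to (14) tends to zero by (15) and A5(ii). Since $E|\xi_0|^2\le C/n$, Lemma 3.5 bounds the other terms by
$$
C\phi\sum_{k\le n,\ \rho_k<1}w_k\le o(1)+C\tau_n\to0 .
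$$
So (11) holds, and Lemma 3.6 applies. The condition $n\phi h^{2\beta}\to0$ was used here only in (13), so it is not needed when $r$ is constant. $\square$

**Proof of Theorem 2.5.** Let $(G_i)$ be a real stationary standard Gaussian sequence with correlations $\rho_k$. Let $(N_i)$ be an independent i.i.d. standard Gaussian sequence, and put $Z_i=V_i=(G_i,N_i)$. Then $\rho(Z_0,Z_k)=\rho_k<1$ for $k\ge1$.

Write $\Psi(t)=P(G_1>t)$ and $D_i=F^{-1}(2\Psi(|G_i|))$, where $F^{-1}$ is the generalized inverse. Use $N_i$ to draw $X_i$ from the prescribed law conditioned on $\|X-x\|=D_i$. Put $Y_i=\operatorname{sign}G_i$. Then $X_i$ has the prescribed law and is independent of $Y_i$, so $r\equiv0$ and $\sigma^2\equiv1$. If $\tau_n\to0$, the convergence follows from Theorem 2.4 and the last sentence of its proof.

Conversely, suppose that the convergence holds and that $\tau_n\ge c>0$ along a subsequence. We work along this subsequence. Define $t_n$ by $2\Psi(t_n)=\phi$, so that $t_n^2\sim2L$ and $\Delta_i=1_{\{|G_i|\ge t_n\}}$. Put
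$$
f(y)=\operatorname{sign}(y)1_{\{|y|\ge t_n\}},\qquad S_n=(n\phi)^{-1/2}\sum_{i=1}^nf(G_i).
$$
By (5) and Lemma 3.5,
$$
ES_n^2\le C(1+\tau_n),\qquad\mathrm{Var}\sum_{i=1}^n\Delta_i\le Cn\phi(1+\tau_n)=o\big((n\phi)^2\big).
$$
Hence $\sum_i\Delta_i/(n\phi)\to1$ in probability, and $S_n\xrightarrow{d}\mathcal N(0,1)$.

We first show that $\tau_n$ is bounded. Let $T_n$ be $\sum_{i\le n}G_i$ divided by its standard deviation, which is at least $n\sqrt{\rho_n}$. Gaussian regression and the bound $E(f(G_1)G_1)\ge t_n\phi$ give
$$
E(S_nT_n)=\frac{E(f(G_1)G_1)}{\sqrt{n\phi}}\Big(\mathrm{Var}\sum_{i\le n}G_i\Big)^{1/2}\ge t_n\sqrt{n\phi\rho_n}\ge c\sqrt{\tau_n}.
$$
If $\tau_n\to\infty$ along a further subsequence, then $S_nT_n/\sqrt{\tau_n}$ tends to zero in probability and is bounded in $L^{4/3}$. Its mean then tends to zero, contradicting the last display.

So $S_n$ is bounded in $L^2$, and $E|S_n|\to\sqrt{2/\pi}$. Since $\sum_{k\le n}\rho_k\asymp n\rho_n$, we may also assume that $n\phi\rho_nt_n^2\to\lambda\in(0,\infty)$.

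Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard Gaussian variables. Put $G_i'=\sqrt{\rho_n}\,\zeta+\sqrt{1-\rho_n}\,\zeta_i$, and define $S_n'$ from $(G_i')_{i\le n}$ as above. The two Gaussian vectors have the same variances, and $\mathrm{Cov}(G_i,G_j)\ge\mathrm{Cov}(G_i',G_j')$.

The Slepian–Kahane theorem (Ledoux and Talagrand, 1991, Theorem 3.11) then gives $E\Phi(G)\ge E\Phi(G')$ for smooth $\Phi$ with bounded derivatives and $\partial_i\partial_j\Phi\ge0$ for $i\ne j$. Apply it to $\Phi(y)=(\varepsilon+(\sum_if_\varepsilon(y_i))^2)^{1/2}$, where $f_\varepsilon$ is a nondecreasing mollification of $f$. Letting $\varepsilon\to0$ gives $E|S_n|\ge E|S_n'|$.

Given $\zeta$, the $f(G_i')$ are i.i.d. and take the values $\pm1$ with probabilities
$$
P_\pm=\Psi\Big(\frac{t_n\mp\sqrt{\rho_n}\,\zeta}{\sqrt{1-\rho_n}}\Big).
$$
Since $n\phi\to\infty$, we have $\rho_nt_n^2\to0$, so both arguments equal $t_n+o(1/t_n)$. By Mills' ratio, $P_\pm\sim\phi/2$ and $P_+-P_-\sim\sqrt{\rho_n}\,\zeta\,t_n\phi$. The conditional mean of $S_n'$ thus tends to $\sqrt\lambda\,\zeta$, and its conditional variance tends to $1$.

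Lindeberg's theorem, applied conditionally, gives $S_n'\xrightarrow{d}\mathcal N(0,1+\lambda)$. Therefore $\liminf E|S_n|\ge\sqrt{2(1+\lambda)/\pi}$, which contradicts $E|S_n|\to\sqrt{2/\pi}$. $\square$

**Proof of Corollary 2.6.** By A1, $h^{-b}\le CL\le C\log n$. Hence $n\phi=o((\log n)^{2\beta/b})$, and
$$
\tau_n=n\phi\,L\,\frac1n\sum_{k\le n}\rho_k=o\big((\log n)^{1+2\beta/b}\big)\,\frac1n\sum_{k\le n}\rho_k\to0 .
$$
Theorem 2.4 gives (4).

For sharpness it suffices to treat exponents $1<\gamma<1+2\beta/b$. The sequence $\rho_k=(\log(e+k))^{-\gamma}$ is convex and decreases to zero, so it is a correlation sequence by Pólya's criterion. Choose $h_n$ with $n\phi_n=(\log n)^{\gamma-1}$. Then A1 holds and $\tau_n\asymp1$. The model of Theorem 2.5 satisfies A2, A3 and A5(ii), but (4) fails. $\square$
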